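# BEYOND BAND WIDTH: A SHARP QUERY LAW FOR SAMPLING RANDOM CODEBOOKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion sampler might save calls to its denoiser by requesting many noise levels at once. We determine how much it can save in the fixed energy band model. The target is a random codebook in $\{-1,+1\}^d$, and one call returns $\varepsilon$ accurate estimates on a band of Hamming radii of half width $b$. At fixed accuracy, the known lower bound of order $d/(b+\log d)$ calls disappears for wide bands. We prove that $\Omega(d)$ calls are necessary, even when every call returns all $d+1$ radii and the codebook size is known. The proof constructs accurate responses that reveal only corrupted codewords and leak a bounded amount about each corruption per call. We extend the bound to vanishing $\varepsilon$ and give a matching sampler for all sufficiently small $\varepsilon$. This determines the optimal number of calls up to constant factors, jointly in dimension, width, and accuracy, apart from an additive $O(\log d)$ gap when $\varepsilon^2d$ is of constant order.

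## 1 INTRODUCTION

A diffusion sampler learns about its target only through a denoiser, so the number of denoiser calls is its basic cost. Xun & Price (2026) proved that this cost must grow with dimension. Their target is a random codebook of unknown size. The denoiser is informative only near one noise level, and the sampler has to search for that level.

Can a sampler avoid the cost by asking for many levels in each call? Anonymous (2026) posed this question for noise that flips an exact number of bits. That paper proves that calls of half widths $b_t$ must spend a radial budget $\sum_t(b_t+\Lambda_\star)=\Omega(d)$, where $\Lambda_\star\ge\log d$. At fixed accuracy this forces $\Omega(d/\log d)$ individual estimates. It leaves open whether a single wide call suffices.

A search argument cannot settle this, because one full band visits every noise level. A lower bound for wide bands must identify work that remains after the informative level has been found.

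Our main contribution is to identify that work and determine its cost. An approximate denoiser may show the sampler a slightly corrupted codeword. We prove that wide bands do little to help repair it, and that repair is always possible at a matching cost when the error is small. There are three consequences.

- **A linear bound at every width.** At fixed accuracy, sampling needs $\Omega(d)$ calls, whatever their widths and even if the codebook size is known. The targets and the accuracy criterion are those of Anonymous (2026) (Theorem 2(a)).

- **A smaller radial charge.** The budget law holds with $\log(1/\varepsilon)$ in place of $\Lambda_\star$, under one hard distribution that does not depend on an evaluation cap (Theorem 2(b)).

- **A matching sampler.** For small $\varepsilon$, the sum of the two lower bounds is achievable against every accurate denoiser (Theorem 3 and Corollary 4). At fixed small accuracy, the optimal number of calls is therefore $\Theta(d)$ for every width.

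## 2 MODEL AND COST

We use the model of Anonymous (2026). Let $V_d=\{-1,+1\}^d$, with uniform law $U$. Let $H_k(x)$ be the set of points at Hamming distance $k$ from $x$, and put $u_k=2^{-d}\binom dk$. Logarithms are natural. Inner products and norms are **normalized**:
$$\langle a,a'\rangle=\frac1d\sum_i a_ia'_i,\qquad \|a\|^2=\langle a,a\rangle .$$

Fix $I=[\kappa_L,\kappa_U]$ with $0<\kappa_L<\kappa_U<\log2$. A size $n$ is *admissible* if $d^{-1}\log n\in I$. A random codebook $S=(Y_1,\dots,Y_n)$ has independent words of law $U$, and the target is $\nu_S=n^{-1}\sum_i\delta_{Y_i}$.

Let $P_{S,k}$ be the law of a uniform point of $H_k(Y)$, where $Y\sim\nu_S$. The occupancy $N_{S,k}(x)$ counts the indices $i$ with $Y_i\in H_k(x)$. Its mean is $\lambda_k=nu_k$, and $P_{S,k}$ has density $N_{S,k}/\lambda_k$ with respect to $U$. The denoiser $m_{S,k}(x)$ is the average of the words in $H_k(x)$. On an empty shell it equals the null mean $\mu_k(x)=(1-2k/d)x$.

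**Definition 1 (Accuracy).** For $p\ge2$, a response family $\widehat m$ is $(p,\varepsilon)$ accurate if, for all $S$ and $k$,
$$\mathbb E_{X\sim P_{S,k}}\|\widehat m_{S,k}(X)-m_{S,k}(X)\|^p\le\varepsilon^p .$$

A family is a deterministic function of $(S,k,x)$. A hard distribution may draw the family at random before the run.

A call $(x_t,k_t,b_t)$ returns $\widehat m_{S,k}(x_t)$ for all $k\in\{0,\dots,d\}$ with $|k-k_t|\le b_t$, where $0\le b_t\le d$. Algorithms are randomized and adaptive, have unlimited computation, and output $\widehat X\in V_d$. We write $Q$ for the number of calls and $R$ for the number of returned estimates. Budgets apply to every transcript.

An algorithm *fails* on a distribution of instances if $\mathbb P(\widehat X\in S)\le0.01$. By Markov's inequality, its output law is then at total variation distance at least $0.9$ from $\nu_S$ on at least $0.9$ of the instances. Theorem 2 of Anonymous (2026) reaches this last conclusion for algorithms satisfying
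$$R\le R_\star,\qquad \sum_t(b_t+\Lambda_\star)\le cd,\qquad \Lambda_\star=1+\log d+\log(1+R_\star)+p\log(1/\varepsilon). \tag{1}$$

Our bounds use the two quantities
$$\ell=\log(1/\varepsilon),\qquad \Phi=\frac{\varepsilon^2d\,\ell}{\log\big(2+\min\{\ell,\varepsilon^2d\}\big)} .$$
At fixed accuracy, $\Phi=\Theta(d)$.

## 3 Matching Bounds for Adaptive Band Queries

Both hard distributions below are chosen before the algorithm.

**Theorem 2 (Recovery and search lower bounds).** *Fix $p\ge2$ and $I$. There are $c,C_1,d_0>0$ such that the following hold for $d\ge d_0$ and $\varepsilon\in(0,1/4)$.*

*(a) Suppose $\varepsilon^2d\ge C_1$. For every admissible $n$ there is a random $(p,\varepsilon)$ accurate family for the random codebook of size $n$ with this property. Every algorithm that knows $n$ and makes at most $c\Phi$ calls, of arbitrary widths, satisfies*
$$\mathbb P\Big(\min_i\mathrm{Ham}(\widehat X,Y_i)\le c\varepsilon^2d\Big)\le e^{-c\varepsilon^2d\ell}\le0.01 .$$

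*(b) There is a distribution over an admissible size, a random codebook, and a $(p,\varepsilon)$ accurate family on which every algorithm with $\sum_t(b_t+\ell)\le cd$ fails.*

Part (b) implies the earlier theorem, since $\ell\le\Lambda_\star$. At fixed accuracy, part (a) raises the call bound from $d/(b+\log d)$ to $d$. It also raises the necessary radial budget in (1) from order $d$ to order $d\log d$.

**Theorem 3 (Matching sampler).** *Fix $I$ and $\delta\in(0,1)$. There are $\varepsilon_0,c_1,C,d_0>0$ with the following property. For $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$, and $b\in\{0,\dots,d\}$, an algorithm that does not know $n$ makes at most*
$$C\Big(1+\frac d{b+\ell}+\Phi\,\mathbf 1\{\varepsilon^2d\ge c_1\}\Big) \tag{2}$$
*calls of half width $b$. For every admissible $n$ and every $(2,\varepsilon)$ accurate family, it achieves $\mathbb E_S\,d_{\rm TV}(\mathcal L(\widehat X\mid S),\nu_S)\le\delta$.*

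Let $Q^*(d,b,\varepsilon)$ be the least number of calls of half width $b$ that achieves expected error $0.1$ for all admissible $n$ and all $(p,\varepsilon)$ accurate families. Let $R^*(d,\varepsilon)$ be the corresponding number of estimates when widths are adaptive. We may assume $c_1\le1\le C_1$.

**Corollary 4 (Sharp query law).** *For large $d$ and $\varepsilon\le\varepsilon_0$, we have $R^*(d,\varepsilon)\asymp1+d/\ell$. If also $\varepsilon^2d\notin[c_1,C_1]$, then for every $b$,*
$$Q^*(d,b,\varepsilon)\asymp1+\frac d{b+\ell}+\Phi\,\mathbf 1\{\varepsilon^2d\ge1\}. \tag{3}$$
*In the excluded range, (3) holds up to an additive $O(\log d)$. All constants depend only on $p$ and $I$.*

*Proof.* A successful algorithm has $\mathbb P(\widehat X\in S)\ge0.9$ on both hard distributions. Theorem 2 therefore bounds $Q^*$ below by a constant multiple of each term of (3). Theorem 3 gives the upper bound, since $(p,\varepsilon)$ accuracy implies $(2,\varepsilon)$ accuracy. In the excluded range $\Phi=O(\log d)$.

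A band has at least $b_t+1$ entries, so $\sum_t(b_t+\ell)\le\ell R$. This gives the lower bound on $R^*$. For the upper bound, take $b=0$ and use $\Phi=O(d/\ell)$. □

For $\varepsilon=d^{-a}$ with $0<a<1/2$, the law reads
$$Q^*\asymp\frac d{b+\log d}+\frac{d^{1-2a}\log d}{\log\log d}.$$
For $a>1/2$ the second term is absent, and a constant number of full bands suffices for random codebooks. A small change of target restores a polynomial lower bound in that regime.

**Corollary 5 (Capped width charge).** *Fix $p\ge2$. There is $c>0$ such that, for large even $d$ and every $\varepsilon\in(0,1/4)$, some distribution over codebooks with half their coordinates frozen and $(p,\varepsilon)$ accurate families makes every algorithm with*
$$\sum_t\big(\min\{b_t,\sqrt{d\ell}\}+\ell\big)\le cd$$
*fail. In particular, these targets need $\Omega(\sqrt{d/\log d})$ calls of any width at inverse polynomial accuracy.*

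We do not claim a matching upper bound for these modified targets.

## 4 Why Width Stops Helping

### 4.1 From many shells to one ball

Give each word $Y_i$ a fixed copy $\widetilde Y_i$ with about $\varepsilon^2d$ corrupted coordinates, and answer with averages of copies. The sampler then lacks about $\varepsilon^2d\ell$ nats of information on each word it sees. For a target with one word, this would make sampling impossible. For an exponential codebook, accurate responses must still select the right words, and that selection leaks $\mathrm{Ham}(x,Y_i)$.

To limit the leak, we answer all sparse radii with the same vector: the average of the copies whose words lie in one fixed ball around $x$. This is accurate because the ball usually contains only the word that generated $x$. Dense radii receive the null mean. Only $O(\ell)$ radii lie between the two ranges, so a full band assigns one of $O(\ell)$ labels to each word (Appendix C).

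### 4.2 Counting the recoverable words

The sampler may aim at any of exponentially many words. We fix all words but one and count the values of that word and its copy on which the sampler succeeds. The copy must lie near a query made in the word's absence, and this restriction cancels the factor $n$ in the union bound. Given the copy, $Q$ calls lead to at most $O(\ell)^Q$ outputs. Success thus needs $Q\log\ell\gtrsim\varepsilon^2d\ell$ (Appendix D).

### 4.3 From a corrupted word to an exact sample

The sampler estimates $n$ and runs a constant number of reverse steps to obtain an approximate word. On moderately occupied shells, correlating a response with that approximation tells whether the true word lies on the shell. This measures exact distances, and random measurements halve the number of errors in each round.

The denoiser can place its errors where one round will look. A union bound over the rounds is too costly at fixed $\varepsilon$. A maximal inequality shows that one random base point is reliable for all rounds at once (Appendix E).

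## 5 Related Work

Anonymous (2026) is the closest work. We take from it the model, the use of null responses on dense shells, and the overlap bound for neighboring windows used in Theorem 2(b). Table 1 compares the results. Random codebooks and the comparison with a null run are due in this setting to Xun & Price (2026).

**Table 1:** Bounds for random codebooks at fixed small accuracy. The lower bounds hold for every fixed $\varepsilon<1/4$.

| | Anonymous (2026) | This paper |
|---|---|---|
| Calls of half width $b$ | $\Omega(d/(b+\log d))$ | $\Theta(d)$ |
| Calls returning all radii | no growing bound | $\Theta(d)$ |
| Estimates, adaptive widths | $\Omega(d/\log d)$ | $\Theta(d)$ |
| Codebook size in the lower bound | hidden | may be known |

Chen & Wang (2026) sample random codebooks with $\widetilde O(\sqrt d)$ Gaussian or uniform diffusion queries by locating the critical window, crossing it, and rounding. Our first two stages follow that plan. Rounding does not suffice at our accuracy, which is why a third stage is needed. The $\sqrt d$ scale of Corollary 5 comes from the same noise fluctuations as their lower bound and that of Xun & Price.

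Chen et al. (2026) and Wang & Zhang (2026) determine the tradeoff between Gaussian score queries and score error up to logarithms. Their lower bounds also have an accuracy dependent term that can be linear in $d$, with known codebook sizes. That term comes from making informative queries rare. In Theorem 2(a), informative queries are easy to find, and the cost lies in repairing what they reveal. The geometric sum over doubling sizes in our proof of Theorem 2(b) also appears in Wang & Zhang (2026). Kou & Wang (2026) bound parallel rounds of Gaussian queries. These results concern different oracles from ours.

Our repair stage is a form of coin weighing with random tests (Erdős & Rényi, 1963). Comparing averaged spherical means with ergodic averages follows Harrow, Kolla & Schulman (2014).

## 6 Conclusion

Sampling a random codebook from band queries has two costs. Finding the informative radius takes order $d/(b+\ell)$ calls, which width reduces. Repairing a word takes order $\Phi$ calls, which width cannot remove. At fixed accuracy the second cost is linear in dimension. Our sampler shows that there is no third cost, although its decoding uses exhaustive search.

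## Reproducibility statement

The appendices contain all proofs. Beyond elementary estimates, they use Hoeffding's inequality and Hopf's maximal inequality. The proofs have not been machine checked.

## References

Anonymous. Beyond query count: A radial budget for sampling. Manuscript under review, 2026.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1963.

A. W. Harrow, A. Kolla, and L. J. Schulman. Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. *Theory of Computing*, 10, 2014.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

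E. Hopf. The general temporally discrete Markoff process. *J. Rational Mech. Anal.*, 3, 1954.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Conventions and Hamming Geometry

Throughout, $d$ is large and $n$ is admissible. The constants $c,C$ may change between lines and depend only on $I$ and $p$ unless stated otherwise. Let $h$ be the binary entropy, and put
$$\sigma_k^2=4\tfrac kd\big(1-\tfrac kd\big),\qquad v_k=m_{S,k}-\mu_k,\qquad \widehat v_k=\widehat m_{S,k}-\mu_k .$$

**Lemma 6 (Occupancy growth).** *There are $q\in(0,1/8)$, $c_g\in(0,\kappa_L]$, and $C_g$, depending only on $I$, such that:*

1. *$\lambda_k\le e^{-c_gd}$ for $k\le2qd$, and $\lambda_k\ge e^{c_gd}$ for $(\frac12-2q)d\le k\le d/2$.*
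2. *For $k\le(\frac12-q)d$, we have $u_{k+1}\ge e^{c_g}u_k$ and hence $\sum_{j\le k}u_j\le Cu_k$.*
3. *For $qd\le k\le(1-q)d$, we have $|\log(u_{k+1}/u_k)|\le C_g$.*

*Proof.* Choose $q$ so small that $\kappa_U+h(2q)<\log2<\kappa_L+h(\frac12-2q)$. Item 1 follows from $e^{dh(k/d)}/(d+1)\le\binom dk\le e^{dh(k/d)}$. Items 2 and 3 follow from $u_{k+1}/u_k=(d-k)/(k+1)$. □

Let $\mathcal K$ be the set of integers in $[qd,(\frac12-q)d]$. On $\mathcal K$ we have $\sigma_k^2\ge2q$.

## B Estimates for One Shell

**Lemma 7 (One shell).** *Fix $x$ and $k$.*

1. *If $Y$ is uniform on $H_k(x)$, then $\xi=Y-\mu_k(x)$ has mean zero, $\|\xi\|^2=\langle\xi,Y\rangle=\sigma_k^2\le1$, and $\mathbb E\langle\xi,a\rangle^2\le2\|a\|^2/d$ for all $a$. In particular, $\|v_k(x)\|\le\sigma_k$.*
2. *$\mathbb E_S\,d_{\rm TV}(P_{S,k},U)\le\lambda_k^{-1/2}$.*
3. *For $0<\theta\le1$, $\mathbb P_S(\|v_k(x)\|^2>\theta)\le6/(\theta\lambda_k)$.*
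4. *For $k\in\mathcal K$, $\mathbb P_S(\lambda_k\|v_k(x)\|^2\notin[q/2,3])\le4/\lambda_k+C/d$.*

*Proof.* The identities in item 1 follow from $\langle x,Y\rangle=1-2k/d$ and symmetry. The variables $x_iY_i$ are exchangeable with constant sum. Their covariance matrix thus has eigenvalues $0$ and $\sigma_k^2d/(d-1)\le2$.

The occupancy $N=N_{S,k}(x)$ is binomial with variance at most $\lambda_k$. This gives item 2. It also gives $|N-\lambda_k|\le\lambda_k/2$ except with probability $4/\lambda_k$.

Given $N\ge1$, the vector $v_k(x)$ averages $N$ independent copies of $\xi$, so
$$N\|v_k(x)\|^2=\sigma_k^2+\frac2N\sum_{i<j}\langle\xi_i,\xi_j\rangle .$$
The summands are centered and uncorrelated. The right side therefore has mean $\sigma_k^2$ and variance at most $4/d$. Markov's inequality gives item 3, and Chebyshev's gives item 4. □

## C Responses for the Lower Bounds

Set $\eta=\frac12(\varepsilon/4)^p$, so that $\log(1/\eta)\le C\ell$. In this appendix assume $\eta\ge e^{-c_gd/2}$. Let $k_-$ be the largest $k$ with $\sum_{j\le k}\lambda_j\le\eta$. Let $k_+$ be the least $k$ with $\lambda_k\ge1/\eta$. Lemma 6 gives $\lambda_{k_-+1}\ge\eta/C$ and
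$$qd\le k_-<k_+\le(\tfrac12-2q)d+1,\qquad\lambda_{k_+}\le C/\eta,\qquad k_+-k_-\le C\ell. \tag{4}$$

Call $S$ *good* if both of the following hold:
$$\phi_k:=\frac1n\sum_{i\ne j}\mathbb P_{X\sim\mathrm{Unif}(H_k(Y_i))}\big(\mathrm{Ham}(X,Y_j)\le k_-\big)\le2\eta\qquad(k\le k_-),$$
$$J_k:=\mathbb E_{X\sim P_{S,k}}\|v_k(X)\|^2\le6\eta\qquad(k_+\le k\le d/2).$$

**Lemma 8 (Most codebooks are good).** *$S$ is good with probability at least $1-e^{-cd}$.*

*Proof.* If $g(y,y')$ depends only on $\mathrm{Ham}(y,y')$, then the variables $g(Y_i,Y_j)$ for $i<j$ are pairwise independent. Hence
$$\operatorname{Var}\sum_{i\ne j}g(Y_i,Y_j)\le2n^2\,\mathbb E\,g(Y_1,Y_2)^2. \tag{5}$$

The summands of $\phi_k$ have this form, lie in $[0,1]$, and have mean at most $\eta/n$. Thus $\mathbb E\phi_k\le\eta$ and $\operatorname{Var}\phi_k\le2\eta/n$. It follows that $\mathbb P(\phi_k>2\eta)\le2/(\eta n)$.

For $J_k$, abbreviate $N=N_{S,k}(x)$, $\lambda=\lambda_k\ge1/\eta$, and $u=u_k$. Considering $N\ge\lambda/2$ and $N<\lambda/2$ separately, and using $\|v_k\|\le1$, gives
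$$\frac N\lambda\|v_k(x)\|^2\le\frac2{\lambda^2}\Big(\|Nv_k(x)\|^2+(N-\lambda)^2\Big).$$
Average over $x\sim U$. Since $\mathbb E_xN=\lambda$ for every $S$,
$$J_k\le\frac2{\lambda^2}\Big(\sum_{i,j}g(Y_i,Y_j)-\lambda^2\Big),$$
where
$$g(y,y')=\mathbb E_x\,\mathbf 1\{y,y'\in H_k(x)\}\big(1+\langle y-\mu_k(x),y'-\mu_k(x)\rangle\big).$$

This $g$ depends only on the distance, lies in $[0,2u]$, and has mean $u^2$ at independent arguments. The diagonal terms sum to at most $2\lambda$. The remaining sum has mean at most $\lambda^2$ and, by (5), variance at most $4\lambda^3/n$. It exceeds $(1+\eta)\lambda^2$ with probability at most $4/(\eta^2\lambda n)\le4/(\eta n)$. Otherwise $J_k\le4/\lambda+2\eta\le6\eta$.

A union bound over $k$ finishes the proof, because $\eta n\ge e^{c_gd/2}$. □

We define two rules for $k\le d/2$. Each extends to larger radii by $\widehat m_{S,k}(x)=\widehat m_{S,d-k}(-x)$.

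**Search rule.** Return $m_{S,k}(x)$ for $k<k_+$ and $\mu_k(x)$ for $k\ge k_+$.

**Recovery rule.** Fix an integer $r\le\varepsilon^2d/16$. Form $\widetilde Y_i$ by flipping a uniform set of $r$ coordinates of $Y_i$. These sets are independent of one another and of $S$, and are drawn once.

1. For $k\le k_-$, return the average of $\widetilde Y_i$ over all $i$ with $\mathrm{Ham}(x,Y_i)\le k_-$.
2. For $k_-<k<k_+$, return the average of $\widetilde Y_i$ over all $i$ with $\mathrm{Ham}(x,Y_i)=k$.
3. For $k\ge k_+$, or when the average is empty, return $\mu_k(x)$.

The *family* associated with a rule follows that rule on good codebooks and returns exact denoisers on all others.

**Lemma 9 (Accuracy).** *Both families are $(p,\varepsilon)$ accurate, for every choice of the flipped sets.*

*Proof.* Since $H_k(x)=H_{d-k}(-x)$, it suffices to treat good $S$ and $k\le d/2$. For $k\ge k_+$, the $p$th moment of the error is at most $J_k\le6\eta\le\varepsilon^p$. The search rule is exact at other radii.

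For the recovery rule, $\|\widetilde Y_i-Y_i\|=2\sqrt{r/d}\le\varepsilon/2$. This settles case 2 by convexity. In case 1, except with probability $\phi_k\le2\eta$, the word $Y_i$ that generated $X$ is the only word in the ball. The true mean is then $Y_i$ and the response is $\widetilde Y_i$. The error never exceeds $2$, so its $p$th moment is at most $(\varepsilon/2)^p+2^p\cdot2\eta\le\varepsilon^p$. □

## D Proof of Theorem 2

We analyze each rule as if it were applied to every codebook. By Lemma 8, passing to its family changes any probability by at most $e^{-cd}$. We also condition on the algorithm's randomness.

### D.1 Recovery

Put
$$C_2=(4e^{1+4C_g})^{1/3},\qquad \alpha=\min\{q/2,1/C_2\},\qquad r=\lfloor\alpha\varepsilon^2d\rfloor .$$
Taking $C_1$ large makes $r$ exceed any prescribed constant and gives $r\ge\alpha\varepsilon^2d/2$. The assumption of Appendix C holds because $\varepsilon\ge d^{-1/2}$. Use the recovery rule, and grant the algorithm all radii in each of its at most $Q$ calls.

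For $j=\mathrm{Ham}(x,y)$, define the *label* of $y$ at $x$ to be

- *near* if $j\le k_-$,
- *far* if $j\ge d-k_-$,
- *silent* if $k_+\le j\le d-k_+$,
- the number $j$ otherwise.

The full response at $x$ is determined by $x$ and the labels and copies of the words that are not silent. Given $x$ and $\widetilde Y_i$, the distance $\mathrm{Ham}(x,Y_i)$ has at most $r+1$ possible values. The label of $Y_i$ therefore has at most
$$L=\min\{2(k_+-k_-)+1,\ r+1\}$$
possible values.

Fix an index $i$ and all pairs $(Y_j,\widetilde Y_j)$ with $j\ne i$. The pair $(Y_i,\widetilde Y_i)$ is uniform over $2^d\binom dr\ge2^d(d/r)^r$ values. Call a value $(y,\widetilde y)$ *winning* if it leads to an output within distance $r/4$ of $y$. We count the winning values.

*Choices of $\widetilde y$.* Run the algorithm with word $i$ declared silent at every call. Let $\mathcal X$ consist of the query points and the output of this run. Then $|\mathcal X|\le Q+1$, and $\mathcal X$ does not depend on $(y,\widetilde y)$.

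If $y$ is silent at every point of $\mathcal X$, the actual run equals this run. Its output is then at distance at least $k_+>r/4$ from $y$. Hence a winning $\widetilde y$ lies within distance $k_++r$ of $\mathcal X\cup(-\mathcal X)$. Since $k_++r\le(\frac12-q)d$, Lemma 6 and (4) bound the number of such points by
$$C(Q+1)\,2^d\,\frac{e^{C_gr}}{\eta n}.$$

*Choices of $y$ given $\widetilde y$.* The run is now determined by the successive labels of word $i$. It has at most $L^Q$ possible outputs. Each output is within distance $r/4$ of at most $(4ed/r)^{r/4}$ points.

Multiply the two counts, divide by the number of values, and sum over the $n$ indices. This gives
$$\mathbb P\Big(\min_i\mathrm{Ham}(\widehat X,Y_i)\le\frac r4\Big)\le\frac C\eta\,(Q+1)L^Q\Big(\frac{C_2r}d\Big)^{3r/4}\le\frac C\eta\,(2L)^Q\,\varepsilon^{3r/2}.$$

For large $C_1$ we have $C/\eta\le\varepsilon^{-r/2}$. By (4), $\log(2L)\le C\log(2+\min\{\ell,\varepsilon^2d\})$. Thus $Q\le c\Phi$ implies $(2L)^Q\le\varepsilon^{-r/2}$ when $c$ is small.

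For the accurate family, the probability is therefore at most $\varepsilon^{r/2}+e^{-cd}$. Since $\varepsilon^2\ell\le1$, decreasing $c$ and then increasing $C_1$ proves part (a). □

### D.2 Search

Draw $n$ uniformly from the admissible powers of two. There are at least $cd$ of them. A fixed point belongs to $S$ with probability at most $n2^{-d}\le e^{-cd}$.

If $\eta<e^{-c_gd/2}$, then $\ell=\Omega(d)$, and a small enough budget permits no call. The exact family then proves the claim. Otherwise use the search rule.

Consider the run that receives only null means. Its query points $x_t$, bands $K_t$, and output do not depend on $n$ or $S$. Given $n$, the probability that the search rule differs from the null means on call $t$ of this run is at most
$$\pi_t(n)=\mathbf 1\{1\le nu_k<1/\eta\text{ for some }k\in K_t\}+\sum_{k\in K_t}nu_k\,\mathbf 1\{nu_k<1\}.$$

Any radius that triggers the first term lies in $[2qd,(1-2q)d]$. By Lemma 6(3), the values of $\log n$ that trigger it lie in an interval of length $2C_gb_t+\log(1/\eta)$. In the second term, each $k$ contributes a geometric series in $n$ with sum at most $2$. Hence $\sum_n\pi_t(n)\le C(b_t+\ell)$.

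If no call of the null run gets a different answer, the actual run has the same output. Consequently
$$\mathbb P(\widehat X\in S)\le\frac Cd\sum_t(b_t+\ell)+2e^{-cd}.$$
This is at most $0.01$ when the budget constant is small, proving part (b). □

## E Proof of Theorem 3

Let $M\ge1$ be a large constant, to be chosen from $I$ and $\delta$. Put
$$r_0=\lfloor M\varepsilon^2d\rfloor,\qquad c_1=1/M .$$
In this appendix constants may depend on $M$ and $\delta$, except those written $C_I$, which depend only on $I$. We write $o(1)$ for a quantity that can be made arbitrarily small by choosing $\varepsilon_0$ small and then $d_0$ large.

We make three reductions.

- We assume $\ell\le\varepsilon_0d$. Otherwise replace $\varepsilon$ by the larger value $e^{-\varepsilon_0d}$, for which (2) is bounded by a constant.
- We assume $b\le\varepsilon^{-2}$. Otherwise discard entries to obtain half width $\lfloor\varepsilon^{-2}\rfloor$. In that case $\varepsilon^2d>1$, and the new search term is at most $\varepsilon^2d\le C\Phi$.
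- We clip responses to $[-1,1]^d$, which cannot increase their error.

The sampler outputs an arbitrary point if an instruction is undefined or its call cap is reached. By Markov's inequality, for every $S$, $k$, and law $P$ on $V_d$,
$$\mathbb P_{X\sim P}\big(\|\widehat v_k(X)-v_k(X)\|>\sqrt\varepsilon\big)\le\varepsilon+d_{\rm TV}(P,P_{S,k}). \tag{6}$$

### E.1 Estimating the codebook size

**Lemma 10 (Size estimate).** *Within the bound (2), the sampler finds a power of two $\widehat n$ with $C_I^{-1}\le\widehat n/n\le C_I$, except with probability $\delta/2+o(1)$.*

*Proof.* Say that radius $k$ *alarms* at $x$ if $\|\widehat v_k(x)\|>\varepsilon^{1/8}$. Call $k\in\mathcal K$ *quiet* if $\lambda_k\ge\varepsilon^{-1/2}$, and *loud* if $\varepsilon^{-1/16}\le\lambda_k\le\varepsilon^{-1/8}$.

By Lemma 6, the loud radii form an interval of length at least $c\ell$. Place disjoint blocks of $2b+1$ consecutive radii along $\mathcal K$, separated by gaps of $\lfloor c\ell/2\rfloor$ radii and clipped to $\mathcal K$. There are $O(1+d/(b+\ell))$ blocks. Some block contains a loud radius $k^\circ$, which we fix as a function of $n$.

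*The scan.* Process the blocks from larger to smaller radii. Query the current block repeatedly at fresh uniform points. Discard a radius as soon as it has alarmed in fewer than half of its tests, and leave the block when all its radii are discarded. If a radius survives
$$T_0=\lceil20(1+\ell^{-1}\log d)\rceil$$
tests, stop and let $\widehat k$ be the largest survivor in the block.

*Quiet radii.* Put
$$a_k(S)=d_{\rm TV}(P_{S,k},U)+\mathbb P_{x\sim U}(\|v_k(x)\|>\varepsilon^{1/8}/2).$$
Lemma 7 and the geometric growth of $\lambda_k$ give $\sum_{k\text{ quiet}}\mathbb Ea_k\le C\varepsilon^{1/4}$. So with probability $1-o(1)$, every quiet radius has $a_k(S)\le\varepsilon^{1/8}$.

Given such an $S$, (6) bounds each quiet alarm probability by $2\varepsilon^{1/8}$. A quiet radius thus survives $t$ tests with probability at most
$$2^t(2\varepsilon^{1/8})^{t/2}\le\varepsilon^{t/20}.$$
The probability that any quiet radius survives $T_0$ tests is at most $d\varepsilon^{T_0/20}\le\varepsilon$.

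*The loud radius.* Let $\pi(S)$ be the probability that $k^\circ$ does not alarm at a uniform point. Lemma 7 and (6) give $\mathbb E\pi(S)=o(1)$. The probability that $k^\circ$ is discarded is at most
$$\mathbb E\min\Big\{1,\sum_{t\ge1}(4\pi(S))^{t/2}\Big\}=o(1).$$
Hence, with probability $1-o(1)$, we have $\widehat k\ge k^\circ$ and $\varepsilon^{-1/16}\le\lambda_{\widehat k}<\varepsilon^{-1/2}$.

*The estimate.* This range contains $O(\ell)$ radii. Draw a fresh uniform $x$. By Lemma 7 and (6), all of these radii satisfy $\lambda_k\|\widehat v_k(x)\|^2\in[q/4,4]$, except with probability $O(\ell\varepsilon^{1/32}+\ell/d)=o(1)$. Make one more call and round $1/(u_{\widehat k}\|\widehat v_{\widehat k}(x)\|^2)$ to a power of two. This is $\widehat n$.

*The cost.* For the codebooks above, a wholly quiet block costs at most
$$1+\sum_{t\ge1}\min\{1,3\varepsilon^{-2}\varepsilon^{t/20}\}=O(1)$$
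calls in expectation. A successful scan visits only $O(1)$ other blocks, because each meets the $O(\ell)$ radii between $k^\circ$ and the quiet range. Each of those blocks costs at most $T_0$.

If $\varepsilon\le d^{-1/4}$, then $T_0=O(1)$. Otherwise $\varepsilon^2d\ge\sqrt d$ and $T_0=O(\log d)=O(\Phi)$. By Markov's inequality, a cap of the form (2) adds failure probability at most $\delta/2$. □

### E.2 Obtaining an approximate word

Until Appendix E.6, fix a deterministic $\widehat n$ with $C_I^{-1}\le\widehat n/n\le C_I$. Let $k_1$ be the least radius with $\widehat nu_{k_1}\ge M$. Let $k_0$ be the largest radius below $d/2$ with $\widehat nu_{k_0}\le1/M$. Both lie in $\mathcal K$, and $k_1-k_0=O(1)$.

Start from $x\sim U$. For $j=k_1,\dots,k_0+1$, flip one coordinate $i$, chosen with probability proportional to $1-x_i\widehat m_{S,j}(x)_i$. If all weights vanish, choose arbitrarily. Call the final point $X^\circ$ and put $y_0=\operatorname{sign}\widehat m_{S,k_0}(X^\circ)$, breaking ties by $+1$.

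The exact weight $(1-x_im_{S,j}(x)_i)/(2j)$ is the conditional probability of selecting $i$ when one corrects a uniformly chosen noisy coordinate. An exact step therefore maps $P_{S,j}$ to $P_{S,j-1}$. Using the estimate changes the step at $x$ by at most $\frac d{2j}\|\widehat m_{S,j}(x)-m_{S,j}(x)\|$ in total variation. Under $P_{S,j}$ this has mean $O(\varepsilon)$. Together with Lemma 7(2), we obtain
$$\mathbb E_S\,d_{\rm TV}\big(\mathcal L(X^\circ\mid S),P_{S,k_0}\big)\le C_IM^{-1/2}+o(1). \tag{7}$$

At this cost we pass to an *ideal experiment*, in which $Y$ is the word of a uniform index and $X^\circ$ is uniform on $H_{k_0}(Y)$. The rest of the sampler uses the earlier steps only through $X^\circ$. It remains to recover $Y$.

Another word lies in $H_{k_0}(X^\circ)$ with probability at most $\lambda_{k_0}\le C_I/M$. Otherwise the true mean is $Y$, and each wrong sign of $y_0$ contributes at least $1/d$ to the squared error. Markov's inequality gives
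$$\mathbb P\big(\mathrm{Ham}(y_0,Y)>r_0\big)\le C_I/M. \tag{8}$$
If $r_0=0$, the sampler outputs $y_0$. From now on $r_0\ge1$, so $1/d\le M\varepsilon^2$.

### E.3 Measuring distances

Let $k$ be the least radius with $\widehat nu_k\ge\varepsilon^{-1/8}$. Put
$$w=\lfloor\sqrt\ell\rfloor,\qquad \mathcal W=\{j:|j-k|\le2w\},\qquad \theta=\varepsilon^{1/4}.$$
By Lemma 6, $k\ge2qd$, $\mathcal W\subset\mathcal K$, and $\varepsilon^{-1/9}\le\lambda_j\le\varepsilon^{-1/7}$ on $\mathcal W$.

Given $(S,Y)$, call $x$ *clean* if $j=\mathrm{Ham}(x,Y)$ belongs to $\mathcal W$ and
$$\langle\widehat v_j(x),Y\rangle\ge3\theta,\qquad\langle\widehat v_{j'}(x),Y\rangle\le\theta\quad\text{for all }j'\in\mathcal W\setminus\{j\}.$$

The sampler's *reading* at $x$ is a radius $j\in\mathcal W$ that maximizes $\langle\widehat v_j(x),y_0\rangle$. It costs $O(1+w/(b+1))$ calls. If $\mathrm{Ham}(y_0,Y)\le r_0$, then
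$$|\langle\widehat v_j(x),y_0-Y\rangle|\le4\sqrt M\varepsilon<\theta .$$
In that case the reading at every clean point equals $\mathrm{Ham}(x,Y)$.

**Lemma 11 (Most points are clean).** *Let $j\in\mathcal W$ and let $X$ be uniform on $H_j(Y)$. Over $(S,Y,X)$, the probability that $X$ is not clean is at most $\varepsilon^{1/20}$.*

*Proof.* Fix $j'\in\mathcal W$. Given $S$, the point $X$ has law $P_{S,j}$. By (6) and Lemma 7(2), $\|\widehat v_{j'}(X)-v_{j'}(X)\|\le\sqrt\varepsilon$ except with probability $\varepsilon+2\varepsilon^{1/18}$.

Given $(X,Y)$, the other words are independent and uniform. By Lemma 7(1), their total contribution to $\langle v_{j'}(X),Y\rangle$ has second moment at most $2/d\le2M\varepsilon^2$. Its absolute value exceeds $\sqrt\varepsilon$ with probability at most $2M\varepsilon$.

The word $Y$ contributes only when $j'=j$. It then contributes $\sigma_j^2/N_{S,j}(X)$. Since $\mathbb EN_{S,j}(X)\le1+\varepsilon^{-1/7}$, this is at least $4\theta$ except with probability $C\varepsilon^{3/28}$.

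Finally, $2\sqrt\varepsilon\le\theta$. A union bound over $j'$ gives failure probability at most $Cw\varepsilon^{1/18}\le\varepsilon^{1/20}$. □

The sampler forms a *base point* $X$ by flipping a uniform set of $k-k_0=O(\ell)$ coordinates on which $X^\circ$ and $y_0$ agree. Using $Y$ in place of $y_0$ would make $X$ uniform on $H_k(Y)$. If $\mathrm{Ham}(y_0,Y)\le r_0$, each of these two procedures avoids the errors of $y_0$ except with probability $O(\ell r_0/d)=o(1)$. Conditional on avoiding them, the two have the same law. At a further cost $o(1)$, we therefore take $X$ to be uniform on $H_k(Y)$ given $(S,Y)$.

### E.4 One base point for all scales

Put $\tau=\ell^{1/4}$. For $1\le r\le r_0$, let
$$s_r=\Big\lfloor\frac{qd}8\min\{1,\tau/r\}\Big\rfloor .$$
Suppose $\mathrm{Ham}(y,Y)\le r$, and let $D=\{i:X_i\ne y_i\}$. To draw a *$(y,r)$ probe*, choose $s$ uniformly from $\{s_r+1,\dots,2s_r\}$. Then flip $X$ on a set $F$ made of independent uniform $s$ element subsets of $D$ and $D^c$. Because $r\le M\varepsilon^2d$, for small $\varepsilon_0$ we have
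$$|D|,|D^c|\ge qd,\qquad 2w\le s_r<s\le qd/4,\qquad rs\le q\tau d/4. \tag{9}$$

We use the maximal inequality of Hopf (1954). If $\mathsf P$ is a Markov operator on a finite set with stationary law $\pi$, and $g\ge0$, then for every $\beta>0$,
$$\pi(g^*>\beta)\le\frac{\mathbb E_\pi g}\beta,\qquad g^*=\sup_{T\ge1}\frac1T\sum_{t=0}^{T-1}\mathsf P^tg. \tag{10}$$

**Lemma 12 (Reliable base point).** *With probability $1-o(1)$ over $(S,Y,X)$, the following holds for all $1\le r\le r_0$ and all $y$ within distance $r$ of $Y$. A $(y,r)$ probe is clean with probability at least $1-2\ell^{-1/4}$.*

*Proof.* Fix $(S,Y)$ and let $f$ be the indicator of the points that are not clean. For $x\in H_k(Y)$, let $\mathsf A_{a,a'}f(x)$ be the mean of $f$ after flipping $a$ uniformly chosen coordinates where $x$ differs from $Y$ and $a'$ where they agree. On $H_k(Y)$ define
$$g=\sum_{i=0}^w(\mathsf A_{2i,0}f+\mathsf A_{0,2i}f).$$

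The operator $\mathsf P=\mathsf A_{1,1}$ preserves the uniform law on $H_k(Y)$. Lemma 11 gives $\mathbb Eg(X)\le(2w+2)\varepsilon^{1/20}$. Applying (10) and averaging over $(S,Y)$ shows that $g^*(X)\le\varepsilon^{1/40}$ with probability $1-o(1)$. This event does not involve $y$ or $r$. We show that it implies the claim.

*Removing the dependence on $y$.* By (9), $F$ contains on average at most $\tau$ errors of $y$. It contains more than $w$ of them with probability at most $\ell^{-1/4}$.

Otherwise $F$ contains $s+i$ coordinates where $X$ differs from $Y$ and $s-i$ where they agree, for some $|i|\le w$. Given $s$, the ratio of the probability of this $F$ to its probability under $\mathsf A_{s+i,s-i}$ is
$$\frac{\binom k{s+i}\binom{d-k}{s-i}}{\binom ks\binom{d-k}s}\cdot\frac{\binom ks\binom{d-k}s}{\binom{|D|}s\binom{d-|D|}s}\le e^{Cw}.$$
For the first factor, a unit shift from $(a,a')$ to $(a+1,a'-1)$ multiplies the numerator by $\frac{(k-a)a'}{(a+1)(d-k-a'+1)}$. This lies in $[1/C,C]$ for $a,a'\in[s/2,3s/2]$. The second factor is at most $(1+Cr/d)^{2s}\le e^{C\tau}$, since $|D|$ is within $r$ of $k$.

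*Reducing to moves within the shell.* For $0\le i\le w$,
$$\mathsf A_{s+i,s-i}f\le4^i\,\mathsf A_{s-i,s-i}\mathsf A_{2i,0}f .$$
Indeed, the last $2i$ flips on the right avoid the earlier ones with probability at least $(1-(s+i)/k)^{2i}\ge4^{-i}$. Conditional on that event, the combined move has the law on the left. The case $i<0$ is the same with $\mathsf A_{0,2|i|}$.

Sum over $i$ and average over $s$. The probability that the probe is not clean is at most
$$\ell^{-1/4}+\frac{e^{Cw}}{s_r}\sum_{a=0}^{2s_r}\mathsf A_{a,a}g(X). \tag{11}$$

*Comparing with the walk.* Run $\mathsf P$ from $X$, and let $a_t$ be half the Hamming distance from $X$ at time $t$. By symmetry,
$$\mathsf P^t=\sum_a\mathbb P(a_t=a)\,\mathsf A_{a,a}.$$
Each step changes $a_t$ by at most one. From a value $a\le2s_r\le k/8$, it increases with probability $(1-\frac ak)(1-\frac a{d-k})>\frac34$. The drift is thus at least $1/2$, and the hitting time of $2s_r$ has mean at most $4s_r$.

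With probability at least $1/2$, the process therefore visits every $a\le2s_r$ before time $8s_r$. Hence
$$\sum_{a=0}^{2s_r}\mathsf A_{a,a}g(X)\le2\sum_{t<8s_r}\mathsf P^tg(X)\le16s_r\,g^*(X).$$
The second term of (11) is at most $16e^{C\sqrt\ell}\varepsilon^{1/40}\le\ell^{-1/4}$. □

### E.5 Halving the error

Given an estimate $y$ with $\mathrm{Ham}(y,Y)\le r$, read
$$T_r=\Big\lceil\frac{C_3\,r\log(ed/r)}{\log(2+\min\{r,\tau\})}\Big\rceil$$
independent $(y,r)$ probes, where $C_3$ is a large constant. Among the points within distance $r$ of $y$, return one whose distances to the probes match the most readings.

**Lemma 13 (Halving).** *Suppose that the conclusion of Lemma 12 holds and that $\mathrm{Ham}(y_0,Y)\le r_0$. The returned point is within distance $\lfloor r/2\rfloor$ of $Y$, except with probability $2/d$.*

*Proof.* Fix a candidate $y'$ that differs from $Y$ on a set $\Delta$ with $r/2<|\Delta|\le2r$. For a probe $x$,
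$$\mathrm{Ham}(x,y')-\mathrm{Ham}(x,Y)=\sum_{i\in\Delta}x_iY_i. \tag{12}$$
We first bound the probability that this vanishes.

Choose $\Gamma\in\{D,D^c\}$ containing $a>r/4$ elements of $\Delta$. Put $\gamma=|\Gamma|$, so that $a\le2r_0\le\gamma/4$. Given $s$, generate $F\cap\Gamma$ by drawing $s$ disjoint uniform pairs from $\Gamma$ and selecting one member of each by a fair coin. Call a pair *split* if exactly one member is in $\Delta$, and let $Z$ count the split pairs.

Condition on everything except the coins of the split pairs. Then (12) is a constant plus $Z$ independent uniform signs. Its largest atom is $2^{-Z}\binom Z{\lfloor Z/2\rfloor}\le(1+Z)^{-1/2}$.

One pair is split with probability $\pi=\frac{2a(\gamma-a)}{\gamma(\gamma-1)}\ge\frac r{4d}$. Two given pairs are both split with probability
$$\pi\cdot\frac{2(a-1)(\gamma-a-1)}{(\gamma-2)(\gamma-3)}\le\pi^2,$$
because $1-\frac1a\le1-\frac4\gamma\le\frac{(\gamma-2)(\gamma-3)}{\gamma(\gamma-1)}$. Thus $z=\mathbb EZ\ge\frac q{32}\min\{r,\tau\}$ and $\operatorname{Var}Z\le z$. It follows that
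$$\mathbb E\frac1{1+Z}=\frac1{1+z}+\mathbb E\frac{(Z-z)^2}{(1+z)^2(1+Z)}\le\frac{1+2z}{(1+z)^2}.$$

The right side is bounded away from $1$ for $z\ge q/32$, and it is at most $2/(1+z)$. By Jensen's inequality, (12) vanishes with probability at most
$$\beta=(2+\min\{r,\tau\})^{-c_3}$$
for some $c_3>0$ depending only on $q$.

Choose $\zeta\in(0,1/4)$ with $h(2\zeta)\le(c_3\log2)/4$. For small $\varepsilon_0$, a probe fails to be clean with probability at most $\zeta/2$. By Hoeffding's inequality, at most $\zeta T_r$ readings are wrong, except with probability $e^{-\zeta^2T_r/2}$. Considering $r\le\sqrt d$ and $r>\sqrt d$ shows that $T_r\ge cC_3\log d$. The exceptional probability is therefore at most $1/d$ for large $C_3$.

Outside this event, $Y$ matches at least $(1-\zeta)T_r$ readings, and so does the maximizer. The maximizer then has the same distance as $Y$ to at least $(1-2\zeta)T_r$ probes. For the fixed candidate $y'$, this has probability at most
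$$e^{h(2\zeta)T_r}\beta^{T_r/2}\le\beta^{T_r/4}.$$
There are at most $(ed/r)^r$ candidates. For $C_3\ge8/c_3$, the union bound is at most $(ed/r)^{-r}\le1/d$. □

### E.6 Total cost and error

Start from $y_0$ and apply Lemma 13 with $r_j=\lfloor2^{-j}r_0\rfloor$ for as long as $r_j\ge1$. Output the final estimate. Under the hypotheses of that lemma, it equals $Y$ except with probability $O(d^{-1}\log d)$.

In these rounds $r_j\ge2^{-j-1}r_0$, and $r_0\asymp\varepsilon^2d$. Therefore $\log(ed/r_j)\le C(j+1)\ell$ and
$$\log(2+\min\{r_0,\tau\})\le(j+2)\log(2+\min\{r_j,\tau\}).$$
The total number of readings is
$$\sum_jT_{r_j}\le\frac{Cr_0\ell}{\log(2+\min\{r_0,\tau\})}\sum_{j\ge0}\frac{(j+2)^2}{2^j}=O(\Phi).$$

These readings cost $O(\Phi+\Phi\sqrt\ell/(b+1))$ calls. Since $b+\ell\le\ell(b+1)$, the second term is at most $C\varepsilon^2\ell^{5/2}d/(b+\ell)=O(d/(b+\ell))$. Together with Lemma 10 and the $O(1)$ calls of Appendix E.2, this proves (2).

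In the ideal experiment, $Y$ has law $\nu_S$ given $S$. By (7), (8), and Lemmas 12 and 13, the expected total variation error for each fixed valid $\widehat n$ is at most $C_IM^{-1/2}+o(1)$.

The actual $\widehat n$ depends on $S$, but it has at most $C_I$ valid values. Summing the errors over these values and adding the failure probability of Lemma 10 gives
$$\mathbb E_S\,d_{\rm TV}\big(\mathcal L(\widehat X\mid S),\nu_S\big)\le\frac\delta2+C_IM^{-1/2}+o(1).$$
Choose $M$, then $\varepsilon_0$, then $d_0$ to make this at most $\delta$. □

*Remark 14 (The restriction on accuracy).* Some condition $\varepsilon\le\varepsilon_0(I)$ is necessary in Theorem 3. For fixed $\varepsilon$ and $I$ close enough to $\log2$, every $k<k_+$ has $\sigma_k\le\varepsilon$. By Lemma 7(1), null responses at all radii are then accurate on good codebooks, and no number of calls suffices.

## F Proof of Corollary 5

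Take the instance of Theorem 2(b) in dimension $d/2$ at accuracy $\varepsilon/2$. Replace each word $Y_i$ by $(\mathbf 1,Y_i)\in V_d$, and let $w=\lceil C\sqrt{d\ell}\,\rceil$.

For $x=(x',x'')$, put $j=\mathrm{Ham}(x',\mathbf 1)$. At radius $k$, return $(\mathbf 1,\widehat m_{S,k-j}(x''))$ if $|k-2j|\le w$ and $0\le k-j\le d/2$. Otherwise return $(\mathbf 1,0)$.

Under the channel at radius $k$, the variable $j$ is hypergeometric with mean $k/2$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives
$$\mathbb P(|k-2j|>w)\le2e^{-w^2/(2d)}.$$
Given $j$, the point $x''$ has law $P_{S,k-j}$, and the true mean is $(\mathbf 1,m_{S,k-j}(x''))$. The response $(\mathbf 1,0)$ has error at most $1$. The $p$th moment of the error is therefore at most $(\varepsilon/2)^p+2e^{-w^2/(2d)}\le\varepsilon^p$ for large $C$.

In a call of half width $b_t$, the radii $k-j$ that are consulted form an interval with at most $2\min\{b_t,w\}+1$ elements. One call of half width at most $\min\{b_t,w\}$ to the smaller instance simulates it. For small $c$, the simulating algorithm meets the budget of Theorem 2(b). The second half of the output thus belongs to $S$ with probability at most $0.01$. □
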